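# Averaging Exact Predictor Feedbacks under Large Dissipative Mode Mismatch: A Kernel Criterion and Separating Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switched linear system with input delay and unknown future switching can be controlled by averaging the exact predictor feedbacks of its modes, or by the predictor feedback of the average system. The existing guarantees need nearly equal modes and leave open how the two laws compare. We study modes $C_i+\epsilon E_i$ with dissipative $E_i$ and arbitrarily large $\epsilon$, for plants that one static gain stabilizes without delay, uniformly in $\epsilon$. If all solutions of $\dot x=E_\sigma x$ converge, we give a necessary and sufficient kernel condition for an average of predictor feedbacks to stabilize every such plant under arbitrary switching, with gains and a positive range of delays independent of $\epsilon$. For symmetric $E_i$, averaging over the modes always meets the condition, while the average system meets it only if the kernels of the $E_i$ coincide. If $E_0=0$ and some solution does not converge, then for some such plant no causal controller gives a stability estimate uniform in $\epsilon$, however short the delay. Two planar examples separate the laws in opposite directions: one tolerates a fixed delay, while the other, with any gains, tolerates only $O(\ln\epsilon/\epsilon)$. In the first example, the critical delay for causal control tends to $\ln 2$.

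## I. Introduction

Engaging a brake, making mechanical contact, or connecting a resistive load can add strong damping to part of the state. The modes of the resulting switched system are then far apart. If the actuator is also delayed, the input must be chosen before it is known which states will be damped.

The closest works are [1]–[3]. Katsanikakis and Bekiaris-Liberis [1], following an idea of Kong [4], average the exact predictor feedbacks of the modes. In [2], the predictor feedback of an average system is used instead. Both designs are refined in [3] using a known dwell time. All three papers require a small mismatch among the modes. State-dependent switching is treated in [5]. Related limitations of feedback are known for additive disturbances under input delay [6] and for multiplicative uncertainty [7], [8]. Our scaling is also related to singularly perturbed systems with delay [9] or with switching [10].

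The simulations in [1] suggest that averaging the feedbacks is preferable for short dwell times and that the average system may be preferable for large mismatch. A theoretical comparison is left open there. We determine how far the mismatch restriction can be removed for a class of dissipative mismatches, and we show that neither observation is a general rule.

The mechanism is that a strongly damped predictor forgets the state outside the kernel of its damping matrix. Theorem 2.1 identifies the directions that the predictors must jointly retain. Theorem 2.2 shows that its convergence assumption is necessary, for all causal controllers, when one mode does not depend on $\epsilon$. The examples give lower bounds that hold for arbitrary gains.

Section II contains the model, the control laws, and the general results. Section III presents the examples, and Section IV discusses open questions.

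## II. Control Design and Stability Analysis

### A. Switched Linear Systems with Input Delay

Consider
$$\dot X(t)=A_{\sigma(t)}X(t)+B_{\sigma(t)}U(t-D),\qquad A_i=C_i+\epsilon E_i,\tag{1}$$
where $X\in\mathbb R^n$, $U\in\mathbb R$, $D,\epsilon>0$, and the initial input lies in $L^2[-D,0]$. The signal $\sigma$ takes values in $\{0,\dots,l\}$, is right-continuous, and switches finitely often on bounded intervals. Norms are Euclidean. A controller is *causal* if $U|_{[0,t)}$ is determined by the initial data and $\sigma|_{[0,t)}$, for every $t$.

We assume throughout that
$$E_i+E_i^T\le0,\qquad i=0,\dots,l.\tag{2}$$
This follows, in the coordinates $P^{1/2}X$, whenever the Lyapunov hypothesis of [1],
$$(A_i+B_iK_i)^TP+P(A_i+B_iK_i)\le-Q,\qquad P,Q>0,\tag{3}$$
holds for all large $\epsilon$ with fixed $P,Q,K_i$. We call the fast system
$$\dot x=E_{\sigma(t)}x\tag{4}$$
*convergent* if every solution, under every switching signal, has a limit.

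A plant $(C_i,B_i)_{i=0}^l$ is *admissible* if there are a row vector $K$ and constants $M,\mu>0$ such that the transition matrices of $\dot X=(A_\sigma+B_\sigma K)X$ satisfy
$$|\Phi(t,s)|\le Me^{-\mu(t-s)},\qquad t\ge s,\tag{5}$$
for all $\sigma$ and all large $\epsilon$. If $B_i=B$ for all $i$, then (3) with fixed $P,Q,K_i$ implies admissibility. Indeed, $K=-\gamma B^TP$ gives $2x^TPB(K-K_i)x\le|K_ix|^2/(2\gamma)$, so a large $\gamma$ suffices.

### B. Predictor-Based Designs via Averaging

For a probability vector $w$, write $A_w=\sum_iw_iA_i$, and similarly for $B,C,E$. A *list of models* is a list of $N$ probability vectors, with corresponding matrices $\hat A_j,\hat B_j,\hat C_j,\hat E_j$. It defines the law
$$U(t)=\frac1N\sum_jK_j\left(e^{\hat A_jD}X(t)+\int_{t-D}^te^{\hat A_j(t-\theta)}\hat B_jU(\theta)\,d\theta\right).\tag{6}$$
Listing all the modes gives the *averaging law* of [1]. Listing only their mean gives the *average-system law* of [2]. We also write (6) as
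$$U(t)=GX(t)+\int_0^Dg(r)U(t-r)\,dr,$$
where $G=\frac1N\sum_jK_je^{\hat A_jD}$ and $g(r)=\frac1N\sum_jK_je^{\hat A_jr}\hat B_j$. With $\hat g(s)=\int_0^Dg(r)e^{-sr}dr$, the characteristic function of this law on the constant plant $(A_w,B_w)$ is
$$\chi_w(s)=(1-\hat g(s))\det(sI-A_w)-e^{-sD}G\operatorname{adj}(sI-A_w)B_w.\tag{7}$$

As in [1], stability means
$$\Omega(t)\le\rho e^{-\xi t}\Omega(0),\qquad\Omega(t)=|X(t)|+\Big(\int_{t-D}^tU(\theta)^2d\theta\Big)^{1/2},\tag{8}$$
for some $\rho,\xi>0$ and all $t\ge0$, initial data, and switching signals. A solution is *exponentially growing* if $\limsup_{t\to\infty}t^{-1}\ln\Omega(t)>0$.

Given the $E_i$, a list is *universal* if, for every admissible plant, there are gains $K_j$ and positive constants $D^*,\epsilon_1,\rho,\xi$ such that (6) achieves (8) for all $D\le D^*$ and all $\epsilon\ge\epsilon_1$. Define the subspaces
$$\mathcal W=\sum_j\ker\hat E_j,\qquad\mathcal Z=\operatorname{span}\bigcup_w\ker E_w,$$
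where $w$ ranges over all probability vectors. Thus $\mathcal W\subseteq\mathcal Z$.

### C. Stability Statements and Proofs

**Theorem 2.1.** *Let (2) hold and let (4) be convergent. A list of models is universal if and only if $\mathcal W=\mathcal Z$.*

*If $\mathcal W\ne\mathcal Z$, there is an admissible plant with the following property. Given any $D,R>0$, for all sufficiently large $\epsilon$ and all gains with $|K_j|\le R$, the closed loop has an exponentially growing solution under some periodic, possibly constant, switching signal.*

**Theorem 2.2.** *Let (2) hold and let $E_0=0$. If (4) is convergent, the averaging law is universal. Otherwise there is an admissible plant such that, for any $D,\rho>0$ and all sufficiently large $\epsilon$, no causal controller ensures $\Omega(t)\le\rho\,\Omega(0)$ for all $t$, initial data, and switching signals.*

**Corollary 2.3.** *Let (2) hold with $\ker(E_i+E_i^T)=\ker E_i$ for all $i$, as is the case for symmetric $E_i$. Then the averaging law is universal. The average-system law is universal if and only if all $\ker E_i$ coincide.*

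**Remark 2.4.** Universality places no upper bound on the mismatch and no lower bound on the dwell time. It does bound the delay, which is necessary in general by Proposition 3.1. For admissible plants with all $C_i=0$, this bound disappears too: using gains $\delta K_j$ and rescaling time replaces $(D,\epsilon)$ by $(\delta D,\epsilon/\delta)$, so a small $\delta$ covers any given $D,\epsilon>0$.

The proofs use six lemmas. Let $\mathcal S$ be the closure of the set of transition matrices of (4). By (2), it is a compact semigroup of contractions. A *cycle* consists of vectors $p\ne q$ and matrices $\Phi,\Psi\in\mathcal S$ with $\Phi p=q$ and $\Psi q=p$. The first lemma and the convergence argument for Corollary 2.3 adapt ideas from the theory of convergent operator products [11], [12].

**Lemma 2.5 (cycles of the fast system).** *System (4) is convergent if and only if it has no cycle. In that case, for each $\delta>0$ there is $m(\delta)$ with the following property. For every solution with $|x(0)|\le1$, the time axis splits into at most $m(\delta)$ intervals, on each of which $x$ stays within $\delta$ of its value at the left endpoint.*

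*Proof.* A nonconvergent solution has distinct limit points $p,q$. Limits of transition matrices between visits near $p$ and near $q$ give a cycle.

Conversely, given a cycle, choose transition matrices $\Phi_k,\Psi_k$ with
$$\sum_k\big(|\Phi_kp-q|+|\Psi_kq-p|\big)<|p-q|/4,$$
and concatenate their signals alternately. Contractions do not amplify errors, so the solution from $p$ comes alternately within $|p-q|/4$ of $q$ and of $p$. Its speed is bounded, so the passage times are bounded below. The concatenation is therefore a switching signal, and the solution does not converge.

For the last claim, set $t_0=0$ and let $t_{k+1}$ be the first $t>t_k$ with $|x(t)-x(t_k)|=\delta$. Suppose that the number of these times is unbounded over solutions. Compactness of the unit ball gives a sequence of solutions and indices $a<b$ with $|x(t_a)-x(t_b)|\to0$. Along a subsequence, $x(t_a)$, $x(t_{a+1})$, and the transition matrices over $[t_a,t_{a+1}]$ and $[t_{a+1},t_b]$ converge. Their limits form a cycle. ∎

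**Lemma 2.6 (constant combinations).** *The orthogonal projection $\Pi_w$ onto $\ker E_w$ satisfies $\Pi_wE_w=E_w\Pi_w=0$. If (4) is convergent, then $E_w$ is Hurwitz on $(\ker E_w)^\perp$.*

*Proof.* If $E_wx=0$, then $x^T(E_w+E_w^T)x=0$, and (2) gives $E_w^Tx=0$. This proves the first claim. By the Lie product formula, $e^{E_wt}\in\mathcal S$ for $t\ge0$. Hence no eigenvalue has positive real part, and a nonzero imaginary eigenvalue would give a cycle with $q=-p$. ∎

**Lemma 2.7 (bound on state increments).** *Let (4) be convergent and $T,\eta>0$. For all sufficiently small $D$ and sufficiently large $\epsilon$, with thresholds independent of each other and of $\sigma$, every solution of $\dot X=\epsilon E_\sigma X+f$ on $[D,T]$ with $|X|,|f|\le1$ satisfies*
$$\int_{2D}^T\Big(|X(t)-X(t-D)|+\operatorname{dist}(X(t),\mathcal Z)\Big)dt\le\eta.$$

*Proof.* Fix $\delta>0$ and cut $[D,T]$ into at most $\lceil T/\delta\rceil$ pieces of length at most $\delta$. On each piece, $X$ is within $\delta$ of the unforced solution with the same initial value. By Lemma 2.5, $[D,T]$ splits into at most $m'=m(\delta)\lceil T/\delta\rceil$ intervals, on each of which any two values of $X$ differ by at most $4\delta$. The number $m'$ is independent of $\epsilon$.

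The times $t$ and $t-D$ lie in different intervals only on a set of measure at most $m'D$. The first term therefore contributes at most $4\delta T+2m'D$.

Consider one of the intervals with length at least $1/\epsilon$, and let $w_i$ be the fraction of it spent in mode $i$. Integrating the equation over the interval gives, at each of its points,
$$|E_wX(t)|\le4\delta+\epsilon^{-1}+4\delta\max_i|E_i|.$$
By compactness, $\operatorname{dist}(x,\mathcal Z)\to0$ as $|E_wx|\to0$, uniformly over $w$ and $|x|\le1$. The remaining intervals have total length at most $m'/\epsilon$. Choose $\delta$ first, and then the thresholds for $D$ and $\epsilon$. ∎

**Lemma 2.8 (stability of the closed loop).** *Let (4) be convergent, $\mathcal W=\mathcal Z$, and $K$ be as in (5). Let $\Pi_j$ be the orthogonal projection onto $\ker\hat E_j$, and set*
$$K_j=K\Sigma^+\Pi_j,\qquad\Sigma=\frac1N\sum_j\Pi_j,\tag{9}$$
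*where $\Sigma^+$ is the pseudoinverse. Then there are $D^*,\epsilon_1,\rho,\xi>0$ such that (8) holds for all $D\le D^*$ and $\epsilon\ge\epsilon_1$.*

*Proof.* Take $D\le1$ and $\Omega(0)=1$. The constants $c,c_T$ below may change from line to line, but do not depend on $D,\epsilon,\sigma$.

The range of $\Sigma$ is $\mathcal W=\mathcal Z$, so $\frac1N\sum_jK_j=K\Pi_{\mathcal Z}$, where $\Pi_{\mathcal Z}$ is the orthogonal projection onto $\mathcal Z$. Lemma 2.6 gives $K_j\hat E_j=0$, and therefore
$$\frac{d}{dr}K_je^{\hat A_jr}=K_j\hat C_je^{\hat A_jr}.$$
Since $|e^{\hat A_jr}|\le e^{|\hat C_j|r}$ by (2), we obtain
$$|G-K\Pi_{\mathcal Z}|\le cD,\qquad|g(r)|\le c.\tag{10}$$

Let $b=\max\{1,|B_0|,\dots,|B_l|\}$ and $\Upsilon(t)=|X(t)|+b\int_{t-D}^t|U|$. Then $\Upsilon(0)\le b$ and $|U(t)|\le c\Upsilon(t)$. By (2), $\dot\Upsilon\le c|X|+b|U(t)|\le c\Upsilon$ almost everywhere. Hence
$$|X(t)|+|U(t)|\le ce^{ct},\qquad t\ge0.\tag{11}$$
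In particular, $|X(2D)|\le c_0$ for a uniform constant $c_0$. Fix $T>2$ with $Mc_0e^{-\mu(T-2)}\le1/4$.

On $[2D,T]$, write
$$\dot X=(A_\sigma+B_\sigma K)X+B_\sigma\Delta,\qquad\Delta(t)=U(t-D)-KX(t).$$
By (10) and (11),
$$|\Delta(t)|\le|K|\Big(|X(t)-X(t-D)|+\operatorname{dist}(X(t),\mathcal Z)\Big)+c_TD.$$
Both $X$ and $f=C_\sigma X+B_\sigma U(\cdot-D)$ are bounded by $c_T$ on $[D,T]$. After scaling, Lemma 2.7 gives $\int_{2D}^T|\Delta|\le c_T(\eta+D)$ for small $D$ and large $\epsilon$. Variation of constants, (5), and (11) now give
$$\Omega(T)\le\tfrac14+c_T\big(\eta+D+\sqrt D\big).$$
Choose $\eta$, and then $D^*$ and $\epsilon_1$, so that this is at most $1/2$. The class of signals is shift invariant, and $\Omega\le c_T$ on $[0,T]$. Iteration proves (8). ∎

Both negative results use plants of the form
$$B_i=B,\qquad C_i=C=aBB^T-I.\tag{12}$$
These are admissible, because $K=-aB^T$ gives $A_i+BK=-I+\epsilon E_i$.

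**Lemma 2.9 (obstruction from a forgotten direction).** *If (4) is convergent and $\mathcal W\ne\mathcal Z$, some plant (12) has the instability property in Theorem 2.1.*

*Proof.* Take a nonzero $z\in\mathcal Z\cap\mathcal W^\perp$ and a finite set $\mathcal F$ of probability vectors whose kernels $\ker E_w$ span $\mathcal Z$. The range of $\sum_{w\in\mathcal F}\Pi_w$ is $\mathcal Z$, so we can choose $B$ with
$$z=\sum_{w\in\mathcal F}v_w,\qquad v_w=\Pi_wB.$$
Discard the $w$ with $v_w=0$. Choose $a$ so that $\lambda_w=a|v_w|^2-1>0$ for those remaining.

Suppose that the property fails for some $D,R$. Then there are a sequence $\epsilon\to\infty$ and bounded gains for which, by Proposition A.1, no $\chi_w$ vanishes in $\operatorname{Re}s>0$. By (2), $G$ and $g$ are uniformly bounded. Passing to a subsequence and using Montel's theorem, we may assume that $G\to G_\infty$ and $\hat g\to\hat g_\infty$ locally uniformly, with $|\hat g_\infty(s)|\le c/\operatorname{Re}s$.

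Since $z\perp\ker\hat E_j$, Lemma 2.6 gives
$$e^{\hat A_jD}z=e^{\epsilon\hat E_jD}z+\int_0^De^{\hat A_j(D-r)}Ce^{\epsilon\hat E_jr}z\,dr\longrightarrow0.$$
Thus $G_\infty z=0$.

Fix $w\in\mathcal F$ and set $R_\epsilon(s)=((s+1)I-\epsilon E_w)^{-1}$. By Lemma 2.6, $R_\epsilon\to\Pi_w/(s+1)$ locally uniformly in $\operatorname{Re}s>0$. The rank-one update formulas give
$$\chi_w\det R_\epsilon=(1-\hat g)(1-aB^TR_\epsilon B)-e^{-sD}GR_\epsilon B.$$
After multiplication by $s+1$, these zero-free functions converge to
$$\phi_w(s)=(1-\hat g_\infty(s))(s-\lambda_w)-e^{-sD}G_\infty v_w.$$
The limit is positive for large real $s$. By Hurwitz's theorem it is zero-free, and hence positive on $(0,\infty)$. Evaluating at $\lambda_w$ gives $G_\infty v_w<0$. Summing over $\mathcal F$ gives $G_\infty z<0$, a contradiction. ∎

The next lemma arranges for the input to have zero mean effect, an obstruction familiar from control with multiplicative noise [7], [8].

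**Lemma 2.10 (an input direction with zero mean effect).** *If (4) is not convergent, there are unit vectors $B,v$, a number $a>0$, and a finitely valued random pair $(S,S')\in\mathcal S^2$ such that, with $C$ as in (12), every $D>0$ satisfies*
$$\mathbb E[S'B]=0,\qquad\mathbb E[S'e^{CD}S]v=\Lambda v\quad\text{for some }\Lambda\ge e^D.$$

*Proof.* Take a cycle $(p,q,\Phi,\Psi)$ from Lemma 2.5. The convex hull $\mathcal K$ of $\mathcal S$ is also a compact semigroup of contractions. By the mean ergodic theorem, it contains the orthogonal projection $\Pi$ onto $H=\ker(I-\Psi\Phi)$. Note that $p\in H$.

For $x\in H$ we have $(\Psi^Tx)^T\Phi x=|x|^2$. Both factors have norm at most $|x|$, so $\Psi^Tx=\Phi x$. Hence $V=\Phi\Pi$ satisfies $V^T=\Pi\Psi$ and
$$V,V^T\in\mathcal K,\qquad V^TV=\Pi.\tag{13}$$

We claim that there are a unit vector $B$, finitely many matrices $V_k$ satisfying (13), and probabilities $\pi_k$ such that
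$$\sum_k\pi_kV_k^TB=0,\qquad Y:=\sum_k\pi_kV_k^TBB^TV_k\ne0.\tag{14}$$

Suppose first that $VH\not\subseteq H$. Then $(\Pi+V)H$ is not contained in $H$ and has dimension at most $\dim H$, so it does not contain $H$. Choose $B$ orthogonal to $(\Pi+V)H$ but not to $H$. The matrices $\Pi$ and $V$, with equal probabilities, satisfy (14).

Otherwise $V$ acts orthogonally on $H$. Let $B$ be the unit vector along $q-p=(V-I)p$. The vectors $(V^T)^kB$ have unit norm, and their Cesàro means tend to zero by telescoping. The closure of $\{V^k:k\ge1\}$ is compact and consists of matrices satisfying (13). Since the convex hull of a compact set is compact, finitely many of these matrices satisfy (14).

The matrix $Y$ has a unit eigenvector $v\in H$ with eigenvalue $\gamma\in(0,1]$. Set $a=2/\gamma$. Draw $k$ with probability $\pi_k$, and then draw finitely valued $S,S'\in\mathcal S$ independently, with means $V_k,V_k^T$. By (14), $\mathbb E[S'B]=0$. Since $e^{CD}=e^{-D}(I+(e^{aD}-1)BB^T)$,
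$$\mathbb E[S'e^{CD}S]v=e^{-D}(1-\gamma+\gamma e^{aD})v.$$
By convexity of the exponential, the scalar factor is at least $e^{(a\gamma-1)D}=e^D$. ∎

*Proof of Theorem 2.1.* Combine Lemmas 2.8 and 2.9. ∎

*Proof of Theorem 2.2.* For the averaging law, $E_0=0$ gives $\mathcal W=\mathcal Z=\mathbb R^n$. The convergent case thus follows from Theorem 2.1.

Otherwise take the plant (12) from Lemma 2.10, with $X(0)=v$ and zero initial input. Suppose that, along a sequence $\epsilon\to\infty$, causal controllers keep $\Omega(t)\le\rho$ under every signal.

For each interval $[kD,(k+1)D)$, draw an independent copy of $(S,S')$. Use mode $0$ except during the first and last $\epsilon^{-1/2}$ time units. On those two segments, use signals whose transition matrices for $\dot x=\epsilon E_\sigma x$ tend to $S$ and $S'$, respectively. Such signals exist because the available fast time $\sqrt\epsilon$ tends to infinity and mode $0$ can fill unused time. The term $C$ changes these two transition matrices by $O(\epsilon^{-1/2})$. Hence
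$$X((k+1)D)=\Theta X(kD)+\int_0^D\Gamma(r)U((k-1)D+r)\,dr,$$
where $\Theta\to S'e^{CD}S$ and, boundedly for $0<r<D$,
$$\Gamma(r)\to S'e^{C(D-r)}B=e^{(a-1)(D-r)}S'B.$$
In particular, $\mathbb E\Gamma\to0$ in $L^2$.

By causality, the current draw is independent of $X(kD)$ and of the input in the integral. That input has $L^2$ norm at most $\rho$. Taking expectations and using induction, we get $\mathbb EX(kD)\to\Lambda^kv$ for each fixed $k$. This contradicts $|X(kD)|\le\rho$ once $\Lambda^k>\rho$. ∎

*Proof of Corollary 2.3.* Let $p$ be a limit point of a solution of (4), so that $|x(t)|$ decreases to $|p|$. Modes with $E_ip=0$ do not increase $|x-p|$. For the other modes $p^TE_ip<0$, so there are $\gamma,r>0$ with $|E_ix|\le-2\gamma x^TE_ix$ whenever $|x-p|\le r$. In this ball the function
$$|x-p|+\gamma(|x|^2-|p|^2)$$
is nonincreasing along the solution. It dominates $|x-p|$ and takes arbitrarily small values. Hence $x(t)\to p$, and (4) is convergent.

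If $E_wx=0$, then $x^TE_ix=0$, and thus $E_ix=0$, whenever $w_i>0$. Therefore $\ker E_w=\bigcap_{w_i>0}\ker E_i$ and $\mathcal Z=\sum_i\ker E_i$. The space $\mathcal W$ is this sum for the averaging law, and is $\bigcap_i\ker E_i$ for the average-system law. Apply Theorem 2.1. ∎

## III. Examples and Comparisons

In both examples $|A_0-A_1|=\epsilon$, the modes are controllable, and (3) holds with $P=I$ and $Q=2I$ for $\epsilon\ge4$. The negative results allow gains of any size, depending on $\epsilon$ and $D$.

### A. A Plant That Favors Averaging the Feedbacks

Let
$$A_0=\begin{bmatrix}1&0\\0&1-\epsilon\end{bmatrix},\quad A_1=\begin{bmatrix}1-\epsilon&0\\0&1\end{bmatrix},\quad B_0=B_1=\begin{bmatrix}1\\1\end{bmatrix}.\tag{15}$$
For $K=[-2\;\;{-2}]$ and $\epsilon\ge8$, the symmetric matrices $A_i+B_iK$ are at most $-I/2$, so the plant is admissible. Formula (9) gives $K_0=[-4\;\;0]$ and $K_1=[0\;\;{-4}]$, which satisfy (3).

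**Proposition 3.1.** *The following statements hold for (15).*

1. *There is $D^*>0$ such that the averaging law with these gains achieves (8), uniformly for $D\le D^*$ and all large $\epsilon$.*
2. *If $\epsilon>2$ and $D\ge2\ln(\epsilon/2)/(\epsilon-2)$, every law (6) with $N=1$ has an exponentially growing solution under a constant signal.*
3. *If $e^{D+2h}(1+e^{-\epsilon h})<2$ for some $h>0$, some causal controller achieves (8).*
4. *If $e^{D-h}(1-e^{-\epsilon h})>2$ for some $h\in(0,D/2]$, no causal controller achieves (8).*

Part 2 covers both single-mode laws and the average-system law, which are the three alternatives simulated in [1]. With $h=\ln\epsilon/\epsilon$, parts 3 and 4 place the critical delay at $\ln2+O(\ln\epsilon/\epsilon)$. For $\epsilon=100$, every law (6) with one model fails when $D\ge0.08$, while causal stabilization is possible for $D\le0.59$ and impossible for $D\ge0.75$.

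*Proof.* Part 1 follows from Lemma 2.8 and the proof of Corollary 2.3.

For part 2, the model matrix is $\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_1+\lambda_2=2-\epsilon$. Write $G=[G_1\;\;G_2]$, so that $g(r)=\sum_jG_je^{-\lambda_j(D-r)}$. In mode $0$, (7) reads
$$\chi(s)=(s-1)(s-1+\epsilon)(1-\hat g(s))-e^{-sD}\big(G_1(s-1+\epsilon)+G_2(s-1)\big).$$
Suppose that neither constant signal gives an exponentially growing solution. Then $\chi>0$ on $(0,\infty)$, and $s=1$ gives $G_1<0$. Mode $1$ similarly gives $G_2<0$. Now $\chi(0)\ge0$ implies
$$|G_1|\ge1-\hat g(0)\ge1+|G_1|\int_0^De^{-\lambda_1r}dr.$$
By symmetry, $\int_0^De^{-\lambda_jr}dr<1$ for both $j$. Some $\lambda_j$ is at most $1-\epsilon/2$, so $e^{(\epsilon/2-1)D}<\epsilon/2$. This contradicts the assumption on $D$.

For part 3, we use act-and-wait control [13]. Let $T=D+2h$ and set
$$U(kT+\theta)=-\frac{e^{D+\theta}}{2h}\big(X_1(kT)+X_2(kT)\big),\qquad0\le\theta<h,$$
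with $U=0$ for the rest of each period. This is the average of two pulses, each of which cancels the undamped coordinate of one constant mode.

For $k\ge1$, no input is in transit at time $kT$. The coordinates of $y(\theta)=e^{-\theta}X(kT+\theta)$ have nonnegative decay rates summing to $\epsilon$. Each receives the constant forcing $-(y_1(0)+y_2(0))/(2h)$ on $[D,D+h)$. Thus
$$y_j(D+h)=\alpha_jy_j(0)-\tfrac12\beta_j\big(y_1(0)+y_2(0)\big),\qquad0\le\alpha_j\le\beta_j\le1.$$
Checking the three vertices of this triangle of coefficients gives $|y_j(D+h)|\le\frac12\|y(0)\|_1$. Over the last $h$ time units, the two decay factors lie in $[0,1]$ and have product $e^{-\epsilon h}$, so their sum is at most $1+e^{-\epsilon h}$. Therefore
$$\|X((k+1)T)\|_1\le\tfrac12e^T(1+e^{-\epsilon h})\|X(kT)\|_1,$$
which yields (8).

For part 4, take $X(0)=[1\;\;0]^T$ and zero initial input. The first coordinate obeys $\dot x=(1-\epsilon\sigma)x+U(t-D)$. Set $T=D-h$. Let $\sigma=b_k\in\{0,1\}$ on $[kT,kT+h)$, and $\sigma=0$ elsewhere.

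Given $b_0,\dots,b_{k-1}$, let $J_k$ be the value of $x(kT+h)$ for $b_k=0$ minus its value for $b_k=1$. Then $J_0\ne0$. The input acting before $(k+1)T+h=kT+D$ depends on neither $b_k$ nor $b_{k+1}$. Hence $J_{k+1}$ equals $e^h(1-e^{-\epsilon h})x((k+1)T)$ plus a term independent of $b_k$. Its two possible values therefore differ by
$$e^h(1-e^{-\epsilon h})e^{T-h}J_k=e^{D-h}(1-e^{-\epsilon h})J_k.$$
One choice of $b_k$ makes $|J_{k+1}|$ at least half the magnitude of this difference. These choices give $|J_k|\to\infty$, whereas (8) would imply $|J_k|\le2\rho$. ∎

### B. A Plant That Favors the Average System

Let
$$A_i=I+\epsilon E_i,\quad E_0=E_1^T=\begin{bmatrix}0&1/2\\-1/2&-1\end{bmatrix},\quad B_0=B_1=B=\begin{bmatrix}1\\0\end{bmatrix}.\tag{16}$$
For $K=[-2\;\;0]$, the symmetric part of $A_i+BK$ is $\operatorname{diag}(-1,1-\epsilon)$, so the plant is admissible.

**Proposition 3.2.** *The following statements hold for (16).*

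1. *There is $D^*>0$ such that the average-system law with gain $K$ achieves (8), uniformly for $D\le D^*$ and all large $\epsilon$.*
2. *If $\epsilon\ge2$ and*
$$e^{(\epsilon/2-1)D}\ge300\,\epsilon^4(1+D),\tag{17}$$
*then the averaging law, with any gains, has an exponentially growing solution under a periodic signal.*

For large $\epsilon$, condition (17) holds whenever $D\ge9\ln\epsilon/\epsilon$.

*Proof.* In polar coordinates, (4) gives $\dot r=-r\sin^2\varphi$ and $|\dot\varphi|\le1$. Either $r\to0$, or $\int_0^\infty\sin^2\varphi<\infty$. In the latter case Barbalat's lemma gives $\sin\varphi\to0$, so $\varphi$ converges. Thus (4) is convergent.

Since $\det E_w=(w_0-w_1)^2/4$, only the mean of $E_0$ and $E_1$ is singular, and its kernel is spanned by $B$. Part 1 follows from Lemma 2.8.

For part 2, put $\nu=\epsilon/2$. Both modes have the double eigenvalue $1-\nu$. For any gains there are therefore real numbers $c_0,c_1$ with
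$$g(r)=(c_0+c_1r)e^{(1-\nu)r},\qquad GB=g(D).$$
On the mean plant, (7) has the factor $\psi(s)=(s-1)(1-\hat g(s))-g(D)e^{-sD}$. With $\zeta=s-1$ and $y=\zeta+\nu$, integration gives
$$y^2\psi=\zeta(y^2-c_0y-c_1)+e^{-yD}\big(c_1\zeta-\nu(c_0+c_1D)y\big).\tag{18}$$
Factor $y^2-c_0y-c_1=(\zeta-\zeta_1)(\zeta-\zeta_2)$, and set $\beta=(1+|\zeta_1|)(1+|\zeta_2|)$. Since $\nu\ge1$, we have $|c_0|\le2\nu\beta$ and $|c_1|\le\nu^2\beta$.

One of the radii $1/4,1/2,3/4$ differs from both $|\zeta_1|$ and $|\zeta_2|$ by at least $1/8$. On the circle of that radius about $\zeta=0$,
$$1+|\zeta_j|\le\tfrac74+|\zeta-\zeta_j|\le15|\zeta-\zeta_j|.$$
There the first term of (18) has modulus at least $\beta/900$. The second has modulus at most $5\nu^4(1+D)e^{-(\nu-1)D}\beta$, which is smaller by (17).

By Rouché's theorem, (18) has a zero with $|s-1|<3/4$. Since $y\ne0$ there, $\psi$ has a zero with positive real part. Proposition A.1 completes the proof. ∎

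## IV. Conclusions and Discussion

For dissipative mismatch with convergent fast dynamics, an average of predictor feedbacks tolerates a mismatch-independent range of delays on every admissible plant exactly when $\mathcal W=\mathcal Z$. When $E_0=0$, causal control offers such a uniform guarantee only if the averaging law already does. The examples reverse both tendencies observed in [1]: large mismatch can favor averaging the feedbacks, and fast switching can favor the average system. In each case the ratio of tolerable delays is at least of order $\epsilon/\ln\epsilon$.

The general bound $D^*$ comes from compactness and is not explicit. The gains (9) are not required to stabilize their own models, although they do so in both examples. We have not determined whether the instability statement in Theorem 2.1 extends to unbounded gains for every list, or how close the continuous averaging law comes to $\ln2$ on (15).

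## Appendix

**Proposition A.1.** *Fix the plant, $\epsilon$, $D$, and a law (6). If some $\chi_w$ has a zero $s$ with $\operatorname{Re}s>0$, then the closed loop has an exponentially growing solution under a periodic switching signal.*

*Proof.* We use the following theorem on collectively compact operators [14, Ch. 4]. If bounded operators $\mathcal T_m$ on a complex Banach space converge strongly to $\mathcal T$ and all map the unit ball into one compact set, then every nonzero eigenvalue of $\mathcal T$ is a limit of eigenvalues of $\mathcal T_m$.

Let $\mathcal T$ be the time-$D$ solution map, on $\mathbb C^n\times L^2[-D,0]$, of the closed loop with constant plant $(A_w,B_w)$. It has the eigenvalue $e^{sD}$. Let $\sigma_m$ have period $D/m$ and spend the fraction $w_i$ of each period in mode $i$. Denote its time-$D$ map by $\mathcal T_m$.

For data in the unit ball, Gronwall's inequality and (1) bound $X$ in $H^1[0,D]$, uniformly in $m$. Since $g$ is smooth, (6) gives the same bound for $U$. The images of the unit ball thus lie in one compact set.

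The coefficients $A_{\sigma_m},B_{\sigma_m}$ converge weak-$*$ to $A_w,B_w$. For fixed data, every uniform limit point of the solutions therefore solves the constant closed loop. Uniqueness gives $\mathcal T_m\to\mathcal T$ strongly.

For large $m$, the operator $\mathcal T_m$ consequently has an eigenvalue of modulus greater than one. The real or imaginary part of the corresponding solution is exponentially growing. ∎
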